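\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
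\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Ap}{\mathbf{A}_{\mathrm{p}}}

\begin{document}

\title{A Short Proof of the Directed Networked Admissibility-Preserving Control Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the safe-consensus theorem of Sinha, Gopikannan, and Kumar. The theorem concerns scalar agents with dynamic, asymmetrically bounded inputs. It assumes a fixed rooted digraph, a uniformly regular moving corridor, and a compact initial set satisfying one-sided compatibility inequalities. We construct the closed-loop solution for all time as the image of a linear trajectory under an explicit map. A nonincreasing norm of that trajectory yields the corridor margins, the input bounds, and bounded commands. The spectrum of one block triangular matrix yields the consensus rate, and a conserved quantity identifies the agreement value. The proof needs no nonlinear existence or continuation theorem and no integral estimate. The hypotheses, margins, and rates are those of the original theorem.
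\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{A}{gents} that must agree under hard constraints need guarantees on their transients as well as on their limits. For a single plant, such guarantees come from barrier Lyapunov functions \cite{Tee2009}, control barrier functions \cite{Ames2017}, or coordinates that send the constraint boundary to infinity \cite{Bechlioulis2008,Furtat2021}. For unconstrained networks, linear agreement is understood through the graph Laplacian \cite{OlfatiSaber2004,RenBeard2005}.

Sinha, Gopikannan, and Kumar \cite{SGK2026} bring these subjects together in their networked Admissibility-Preserving Control (APC) design. Each physical input is the state of an Admissibility-Preserving Input Realization (APIR), and each output must stay in a common moving corridor. For rooted digraphs and compatible compact initial sets, their main result \cite[Thm.~1]{SGK2026} gives unique complete solutions, uniform margins, bounded commands, and exponential consensus on an explicit value.

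Their proof is the only one we know of. It starts with a local solution of the nonlinear closed loop and shows that a linear cascade holds up to a possible exit time. It then estimates the cascade by variation of constants, bounds the feedback law term by term, and excludes the exit by continuation. The rate comes from a separate decomposition into homogeneous, convolution, and tail terms.

We argue in the opposite direction. The cascade has a solution for all time, and the outputs and inputs are explicit functions of it. It suffices to check that this one curve is admissible. The simplification has three parts: (i) an equivalence between the closed loop and the cascade gives existence, uniqueness, and completeness together; (ii) the cascade is treated as a single autonomous system, so that a nonincreasing norm, its spectrum, and a conserved quantity replace all the integral estimates; and (iii) the command is recovered from the actuator equation, so the feedback law is never expanded or estimated.

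The theorem, the controller, the cascade, the inverse formulas, and the elementary passage from a bound on the barrier coordinates to the margins are due to \cite{SGK2026}. Our other tools also have precedents. Recovering states and commands from an output trajectory is the method of differential flatness \cite{Fliess1995}; see \cite{Graichen2008,Bekcheva2020} for inversion under constraints and \cite{Zelazo2026} for flatness of consensus networks. Testing a polyhedral norm on an Euler step is standard in set invariance \cite{Blanchini1999}. Cai and Ishii \cite{CaiIshii2012} use the spectrum of an augmented matrix and a conserved sum of states and auxiliary variables for a different consensus algorithm. Our contribution is the proof assembled from these ideas.

\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{SGK2026}. Let $\cG$ be a fixed digraph on $\{1,\ldots,N\}$ with weights $a_{ij}\geq0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. Write $d_i^{\mathrm{in}}=\sum_j a_{ij}$ and $\cL=\diag\{d_i^{\mathrm{in}}\}-[a_{ij}]$, so that $\cL\one=\zero$.

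\begin{assumption}\label{ass:graph}
Some node of $\cG$ has a directed path to every other node; that is, $\cG$ has a directed spanning tree.
\end{assumption}

We use one classical fact about graphs \cite{RenBeard2005}, which is already needed to state the theorem. Under Assumption~\ref{ass:graph}, zero is an algebraically simple eigenvalue of $\cL$, and the other eigenvalues $\lambda_2,\ldots,\lambda_N$ have positive real parts. Let $\bpi$ be the vector with $\bpi^{\top}\cL=\zero^{\top}$ and $\bpi^{\top}\one=1$, and fix any $0<\lambda_{\cG}<\min_{j\geq2}\operatorname{Re}\lambda_j$.

Agent $i$ has output $x_i$, physical input $u_i$, and command $v_i$, related by
\begin{subequations}\label{eq:system}
\begin{align}
\dot x_i&=u_i,\label{eq:plant}\\
\dot u_i&=p_{1,i}\left[\sigma_i(u_i)v_i-p_{2,i}u_i\right],\label{eq:apir}
\end{align}
\end{subequations}
with $p_{1,i},p_{2,i}>0$. The input must lie in $\cU_i=(\underline u_i,\overline u_i)$, where $\underline u_i<0<\overline u_i$. For a positive even integer $\gamma_i$, the APIR gain $\sigma_i(u)$ equals $1-(u/\overline u_i)^{\gamma_i}$ if $u\geq0$ and $1-(u/\underline u_i)^{\gamma_i}$ if $u<0$. It is continuous and positive on $\cU_i$. The outputs must lie in the corridor $\Omega(t)=(\xi_\ell(t),\xi_u(t))$, whose width is $h=\xi_u-\xi_\ell$.

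\begin{assumption}\label{ass:corridor}
The boundaries $\xi_\ell,\xi_u$ are $C^2$ and are bounded on $[0,\infty)$, as are their second derivatives. There are constants $\delta_\xi,\Delta_\xi>0$ and $\nu_\ell^\pm,\nu_u^\pm\geq0$ such that, for $t\geq0$,
\begin{equation*}
\delta_\xi\leq h\leq\Delta_\xi,\qquad
\pm\dot\xi_\ell\leq\nu_\ell^\pm,\qquad
\pm\dot\xi_u\leq\nu_u^\pm.
\end{equation*}
\end{assumption}

A $C^1$ curve $(\bx,\bu)$ on $[0,T)$ is \emph{admissible} if $x_i(t)\in\Omega(t)$ and $u_i(t)\in\cU_i$ for all $i$ and $t$. It is \emph{complete} if $T=\infty$.

\begin{problem}\label{prob:main}
Let $\cK\subset\Omega(0)^N\times\prod_i\cU_i$ be nonempty and compact. Find a distributed feedback and checkable conditions on $\cK$ under which all solutions from $\cK$ are complete and admissible, the commands are bounded, and $x_i-x_j\to0$.
\end{problem}

\section{Main Results}\label{sec:main}
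Fix gains $k,c_1,\ldots,c_N>0$. The feedback of \cite{SGK2026} is built from
\begin{align}
z_i&=\ln\frac{x_i-\xi_\ell}{\xi_u-x_i},\qquad
e_i=b_iu_i+\chi_i-\beta_i,\label{eq:ze}\\
\beta_i&=-k\sum_j a_{ij}(z_i-z_j),\label{eq:beta}
\end{align}
where
\begin{equation*}
b_i=\frac{h}{(x_i-\xi_\ell)(\xi_u-x_i)},\quad
\chi_i=-\frac{\dot\xi_\ell}{x_i-\xi_\ell}-\frac{\dot\xi_u}{\xi_u-x_i}.
\end{equation*}
The command is
\begin{equation}\label{eq:controller}
v_i=\frac{b_ip_{1,i}p_{2,i}u_i-\dot b_iu_i-\dot\chi_i+\dot\beta_i-c_ie_i}
{b_ip_{1,i}\sigma_i(u_i)}.
\end{equation}
Here, for $f\in\{b_i,\chi_i,\beta_i\}$, the symbol $\dot f$ stands for $\partial_tf+\sum_ju_j\partial_{x_j}f$, the derivative of $f(\bx,t)$ along \eqref{eq:plant}. Thus $v_i$ depends only on the corridor and on the states of agent $i$ and its in-neighbors. The feedback is undefined at the endpoints of $\Omega(t)$ and $\cU_i$. By continuity, a closed-loop solution from $\cK$ is therefore admissible for as long as it exists.

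Put $\theta_i=1/(1+\exp(-z_i))$, and note that
\begin{equation}\label{eq:logistic}
0<d\theta_i/dz_i=\theta_i(1-\theta_i)\leq1/4.
\end{equation}
Solving the first equation in \eqref{eq:ze} gives $x_i-\xi_\ell=h\theta_i$ and $\xi_u-x_i=h(1-\theta_i)$, whence $1/b_i=h\theta_i(1-\theta_i)$. Solving the second for $u_i$, we obtain
\begin{subequations}\label{eq:inverse}
\begin{align}
x_i&=(1-\theta_i)\xi_\ell+\theta_i\xi_u,\label{eq:x}\\
u_i&=(1-\theta_i)\dot\xi_\ell+\theta_i\dot\xi_u
+h\theta_i(1-\theta_i)(\beta_i+e_i).\label{eq:u}
\end{align}
\end{subequations}
For each $t$, \eqref{eq:ze} and \eqref{eq:inverse} are thus mutually inverse maps between $(\bx,\bu)\in\Omega(t)^N\times\R^N$ and $\bw=(\bz,\be)\in\R^{2N}$. Both are $C^1$ jointly in time and state.

\begin{proposition}[Equivalence with the cascade]\label{prop:equivalence}
Under Assumption~\ref{ass:corridor}, an admissible curve solves \eqref{eq:system} with the feedback \eqref{eq:controller} if and only if its image under \eqref{eq:ze} solves
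\begin{equation}\label{eq:cascade}
\dot\bw=\bH\bw,\quad
\bH=\begin{bmatrix}-k\cL&\bI\\ \zero&-\bC\end{bmatrix},\quad
\bC=\diag\{c_i\}.
\end{equation}
\end{proposition}
\begin{proof}
Differentiating \eqref{eq:x} and subtracting \eqref{eq:u} gives
\begin{equation*}
\dot z_i-\beta_i-e_i=b_i(\dot x_i-u_i).
\end{equation*}
Since $b_i>0$, the equations \eqref{eq:plant} are equivalent to the first block row of \eqref{eq:cascade}. When they hold, the dotted symbols in \eqref{eq:controller} are derivatives along the curve, so
\begin{align*}
\dot e_i+c_ie_i
&=b_i\dot u_i+\dot b_iu_i+\dot\chi_i-\dot\beta_i+c_ie_i\\
&=b_i\bigl(\dot u_i-p_{1,i}[\sigma_i(u_i)v_i-p_{2,i}u_i]\bigr).
\end{align*}
The equations \eqref{eq:apir} are then equivalent to the second block row.
\end{proof}

Let $\bw_0=(\bz_0,\be_0)$ be the image of an initial condition under \eqref{eq:ze}, and let $c_{\min}=\min_ic_i$. The constants of \cite{SGK2026}, which are finite because $\cK$ is compact, are
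\begin{align*}
M_{\cK}&=\sup_{\cK}\|\bz_0\|_\infty+\frac{1}{c_{\min}}\sup_{\cK}\|\be_0\|_\infty,\\
m_{\cK}&=\frac{\delta_\xi}{1+\exp(M_{\cK})},\qquad
E_{i,\cK}^\pm=\sup_{\cK}\max\{\pm e_{i,0},0\},\\
U_{i,\cK}^\pm&=\max\{\nu_\ell^\pm,\nu_u^\pm\}
+\frac{\Delta_\xi}{4}\left(2kd_i^{\mathrm{in}}M_{\cK}+E_{i,\cK}^\pm\right).
\end{align*}

\begin{theorem}[{Directed networked APC \cite[Thm.~1]{SGK2026}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:corridor} hold and that
\begin{equation}\label{eq:compatibility}
U_{i,\cK}^+<\overline u_i,\qquad U_{i,\cK}^-<-\underline u_i,\qquad i=1,\ldots,N.
\end{equation}
Then each initial condition in $\cK$ gives rise to a unique complete solution of \eqref{eq:system} and \eqref{eq:controller}. Its commands are bounded, and for all $i$ and $t\geq0$,
\begin{gather}
\xi_\ell(t)+m_{\cK}\leq x_i(t)\leq\xi_u(t)-m_{\cK},\label{eq:output}\\
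-U_{i,\cK}^-\leq u_i(t)\leq U_{i,\cK}^+.\label{eq:input}
\end{gather}
For each $0<\rho<\min\{k\lambda_{\cG},c_{\min}\}$ there is $K_\rho>0$ with
\begin{gather}
\|\bz(t)-\one z_\infty\|\leq K_\rho\exp(-\rho t),\label{eq:rate}\\
z_\infty=\bpi^\top\bz_0+\sum_i\frac{\pi_ie_{i,0}}{c_i},\label{eq:zinf}
\end{gather}
where the norm is Euclidean. Moreover,
\begin{equation}\label{eq:physical}
x_i-x_{\mathrm c}\to0,\qquad
x_{\mathrm c}=\frac{\xi_\ell+\xi_u\exp(z_\infty)}{1+\exp(z_\infty)}.
\end{equation}
The command bounds and $K_\rho$ are uniform over $\cK$. In particular, \eqref{eq:controller} and \eqref{eq:compatibility} solve Problem~\ref{prob:main}.
\end{theorem}
\begin{proof}
Given an initial condition in $\cK$, set $\bw(t)=\exp(t\bH)\bw_0$ and \emph{define} $(\bx,\bu)$ on $[0,\infty)$ by \eqref{eq:inverse}. This $C^1$ curve has the given initial value.

\emph{Step 1: A nonincreasing norm.}
Let $V(\bw)=\|\bz\|_\infty+\|\be\|_\infty/c_{\min}$. For small $\varepsilon>0$, the matrix $\bI-\varepsilon k\cL$ has nonnegative entries and unit row sums, and $0\leq1-\varepsilon c_i\leq1-\varepsilon c_{\min}$. Hence, for every $\bw\in\R^{2N}$,
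\begin{align*}
V\bigl((\bI+\varepsilon\bH)\bw\bigr)
&\leq\|\bz\|_\infty+\varepsilon\|\be\|_\infty
+\frac{1-\varepsilon c_{\min}}{c_{\min}}\|\be\|_\infty\\
&=V(\bw).
\end{align*}
Since $\exp(t\bH)=\lim_{n\to\infty}(\bI+t\bH/n)^n$, it follows that $V(\bw(t))\leq V(\bw_0)\leq M_{\cK}$ for $t\geq0$.

\emph{Step 2: The curve is the solution.}
As $|z_i|\leq M_{\cK}$, the gaps $h\theta_i$ and $h(1-\theta_i)$ are at least $m_{\cK}$, which is \eqref{eq:output}. The first two terms of \eqref{eq:u} are a weighted average of $\dot\xi_\ell$ and $\dot\xi_u$. In the last term, $0<h\theta_i(1-\theta_i)\leq\Delta_\xi/4$ and
\begin{equation*}
|\beta_i|\leq2kd_i^{\mathrm{in}}M_{\cK},\qquad
\pm e_i=\pm e_{i,0}\exp(-c_it)\leq E_{i,\cK}^\pm.
\end{equation*}
This gives \eqref{eq:input}, so the curve is admissible by \eqref{eq:compatibility}. By Proposition~\ref{prop:equivalence}, it is a complete solution. By the same proposition, any solution with this initial value has image $\exp(t\bH)\bw_0$ and is therefore a restriction of our curve.

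\emph{Step 3: Bounded commands.}
By \eqref{eq:u}, $u_i$ is a fixed polynomial in $\bw,\theta_i,\xi_\ell,\xi_u,\dot\xi_\ell,\dot\xi_u$. Each of these is bounded with bounded derivative, uniformly over $\cK$, by Step~1, \eqref{eq:cascade}, \eqref{eq:logistic}, and Assumption~\ref{ass:corridor}. Hence $\dot u_i$ is uniformly bounded. So is
\begin{equation*}
v_i=\frac{\dot u_i/p_{1,i}+p_{2,i}u_i}{\sigma_i(u_i)},
\end{equation*}
obtained from \eqref{eq:apir}, because $\sigma_i$ has a positive minimum on the compact interval $[-U_{i,\cK}^-,U_{i,\cK}^+]\subset\cU_i$.

\emph{Step 4: Rate and agreement value.}
The block triangular matrix $\bH$ has eigenvalues $0$, $-k\lambda_j$ for $j\geq2$, and $-c_i$. Zero is simple, with eigenvector $(\one,\zero)$, and all the others have real part strictly below $-\rho$. Every Jordan block with nonzero eigenvalue, whatever its size, therefore contributes $O(\exp(-\rho t))$ to $\exp(t\bH)$. Thus
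\begin{equation*}
\bw(t)=(a\one,\zero)+O(\exp(-\rho t))
\end{equation*}
for a scalar $a$ depending on $\bw_0$, with a remainder uniform over $\cK$. The quantity $\bpi^\top(\bz+\bC^{-1}\be)$ is conserved, since its derivative is $\bpi^\top(-k\cL\bz+\be-\be)=0$. It equals $z_\infty$ at $t=0$ and tends to $a$. Hence $a=z_\infty$, which proves \eqref{eq:rate}. Finally, \eqref{eq:x} and \eqref{eq:logistic} give $|x_i-x_{\mathrm c}|\leq\Delta_\xi|z_i-z_\infty|/4$, which proves \eqref{eq:physical}.
\end{proof}

Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\caption{What each proof uses.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}p{0.19\columnwidth}p{0.41\columnwidth}p{0.29\columnwidth}@{}}
\toprule
Conclusion & Proof in \cite{SGK2026} & Present proof\\
\midrule
Unique complete solution & Cascade, local Lipschitz theory, exit time, compact confinement, continuation & Cascade as an equivalence\\[3pt]
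Bound on $\bz$ & Stochasticity of the semigroup, variation of constants & One Euler step\\[3pt]
Bounded commands & Expansions of $\dot b_i,\dot\chi_i,\dot\beta_i$, two-sided bounds on $b_i$, lower bound on $\sigma_i$ & Product rule, lower bound on $\sigma_i$\\[3pt]
Rate and limit & Spectral estimate for $\cL$, integration of the collective mode, three-term decomposition, convolution estimate & Spectral estimate for $\bH$, one conserved quantity\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:exact}
The curve constructed in the proof exists and stays in the corridor even if \eqref{eq:compatibility} fails. By Proposition~\ref{prop:equivalence}, the maximal solution is this curve up to the first time that some $u_i$ reaches an endpoint of $\cU_i$. It is complete exactly when there is no such time.
\end{remark}

\begin{remark}\label{rem:graph}
Assumption~\ref{ass:graph} enters only in Step~4. Under Assumption~\ref{ass:corridor} and \eqref{eq:compatibility}, completeness, the margins, and the command bounds hold on every fixed digraph.
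\end{remark}

The same argument covers the pinning result of \cite{SGK2026}. Fix $\kappa>0$, gains $g_i\geq0$, and a constant reference $z_{\mathrm c}$. Add $-\kappa g_i(z_i-z_{\mathrm c})$ to $\beta_i$ in \eqref{eq:beta}, and compute $e_i$, $v_i$, and $E_{i,\cK}^\pm$ with this field. Set $\bzeta=\bz-z_{\mathrm c}\one$ and
\begin{align*}
R_{\cK}&=\sup_{\cK}\|\bzeta_0\|_\infty+\frac{1}{c_{\min}}\sup_{\cK}\|\be_0\|_\infty,\\
\hat U_{i,\cK}^\pm&=\max\{\nu_\ell^\pm,\nu_u^\pm\}
+\frac{\Delta_\xi}{4}\bigl((2kd_i^{\mathrm{in}}+\kappa g_i)R_{\cK}+E_{i,\cK}^\pm\bigr).
\end{align*}

\begin{corollary}[{Root pinning \cite[Cor.~1]{SGK2026}}]\label{cor:pinning}
Let Assumptions~\ref{ass:graph} and~\ref{ass:corridor} hold. Suppose that some node with $g_i>0$ has a directed path to every other node, and that the demands $\hat U_{i,\cK}^\pm$ satisfy \eqref{eq:compatibility}. Then the pinned closed loop has a unique complete solution from each point of $\cK$, with bounded commands. The solution satisfies \eqref{eq:output} with margin $\delta_\xi/(1+\exp(|z_{\mathrm c}|+R_{\cK}))$ and \eqref{eq:input} with $\hat U_{i,\cK}^\pm$. Both $z_i-z_{\mathrm c}$ and $x_i-x_{\mathrm c}$ decay exponentially, where $z_{\mathrm c}$ replaces $z_\infty$ in \eqref{eq:physical}.
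\end{corollary}
\begin{proof}
The two identities in the proof of Proposition~\ref{prop:equivalence} are unchanged. The equivalent linear system is now \eqref{eq:cascade} for $(\bzeta,\be)$, with $\Ap=k\cL+\kappa\diag\{g_i\}$ in place of $k\cL$. For small $\varepsilon$, the matrix $\bI-\varepsilon\Ap$ is nonnegative with row sums at most one, so Step~1 gives $V(\bzeta,\be)\leq R_{\cK}$. Steps~2 and~3 then apply with $|z_i|\leq|z_{\mathrm c}|+R_{\cK}$ and $|\beta_i|\leq(2kd_i^{\mathrm{in}}+\kappa g_i)R_{\cK}$.

For convergence we use the standard virtual leader (see, e.g., \cite{Ren2007}). Multiply the weights of $\cG$ by $k$, and add a node with an edge of weight $\kappa g_i$ to each $i$ with $g_i>0$. The new digraph has a spanning tree, and its Laplacian is block triangular with diagonal blocks $0$ and $\Ap$. By the spectral fact in Section~\ref{sec:problem}, all eigenvalues of $\Ap$ have positive real parts. Hence $(\bzeta,\be)$ decays exponentially, and so does $|x_i-x_{\mathrm c}|\leq\Delta_\xi|\zeta_i|/4$.
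\end{proof}

\section{Numerical Example}\label{sec:example}
The controller is unchanged, so we refer to \cite{SGK2026} for simulations and illustrate the conserved quantity on their second scenario. There, agent~2 is the root and has no in-neighbors. Thus $\pi_2=1$, $\beta_2=0$, and the conserved quantity is $z_2+e_2/c_2$.

The data are $c_2=6.5$, $x_2(0)=0.56$, and $u_2(0)=-0.67$. At $t=0$ their corridor has $(\xi_\ell,\xi_u)\approx(-1.4467,2.1568)$ and $(\dot\xi_\ell,\dot\xi_u)\approx(0.0177,0.0313)$. Equation \eqref{eq:ze} gives $z_2(0)\approx0.228$ and $e_2(0)\approx-0.782$, so
\begin{equation*}
z_\infty\approx0.228-0.782/6.5\approx0.108.
\end{equation*}
This agrees with the simulated limit reported in \cite{SGK2026}.

\section{Conclusions and Future Work}\label{sec:conclusion}
Under its original graph, corridor, and compatibility hypotheses, the directed networked APC theorem follows from an explicit change of variables and three properties of one matrix: a nonincreasing norm, a spectral gap, and a conserved linear quantity. Constructing the solution from the linear system removes the continuation argument, and the actuator equation supplies the command bound. The method relies on the exact cancellation in the feedback. Saturated commands and model errors generally destroy that cancellation, and are left for future work.

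\end{document}
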